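# The exact price of temporal consistency in landmark prediction without the Markov assumption

Claude

*Autonomous unpublished manuscript*

## Summary

A landmark model predicts an event from the current value of a covariate process. Unless that value summarizes the past, even exact landmark predictions need not form a martingale, and they can be badly biased when they trigger an intervention. We determine the cost of removing this bias when nothing is assumed about the joint law of the covariates and the event time. Consider the risk of an event before a fixed horizon, $n$ independent subjects and $K$ landmarks, where $K/\log n\to\infty$ and $K$ is at most polynomial in $n$. For $0\le a<1/2$, any given model can be revised to have bias $o(n^{-a})$ simultaneously at all stopping times of the revised forecasts. The smallest achievable worst-case increase in Brier score is asymptotic to
$$\frac{v}{2(1-2a)\log n},$$
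where $v\le 1/4$ bounds the variance of the event indicator. A single randomized tree attains this value, and the lower bound covers every procedure, including joint models. For threshold alarms alone, a randomized revision has bias and cost of order $(\log n/n)^{1/2}$. When $K=n^{o(1)}$, the cost changes from polynomial to logarithmic once the alarm rule can remember about $\log_2 n$ bits. The results allow censoring that is independent of the covariates and the event time, provided a positive fraction of subjects is followed to the horizon.

*Some key words:* Calibration; Dynamic prediction; Landmarking; Martingale; Minimax constant; Stopping time.

## 1. Introduction

Dynamic predictions are often acted on at times chosen by the predictions themselves. Treatment may, for instance, be intensified when the predicted risk first exceeds a threshold. For the risk reported then to be correct, the law of iterated expectations should link the predictions made at different times. This is the idea behind the consistency condition of Jewell & Nielsen (1993). Its failure is a long-standing objection to landmarking and a main argument for joint modelling (Van Houwelingen, 2007; Suresh et al., 2017).

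Sandqvist (2026) estimates future conditional hazards by boosted trees, without a Markov assumption, and argues that the objection disappears in large samples because the model contains the truth. The true landmark surface is certainly compatible with a joint law. However, iterated expectations require nested information, and the current value of a covariate does not contain its earlier values.

Suppose that 5% of subjects will have the event, all after the last landmark. At each landmark they take a test with sensitivity and specificity 0·95, and the results are independent given the outcome. The exact landmark risk after a positive result is 0·5. Yet a subject with this risk has an expected risk of about 0·25 at the next landmark. If subjects are flagged at their first positive result among 50 tests, all are told that their risk is 0·5, and 5·4% of them have the event. More data do not help, since the model is already exact.

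We ask whether temporal consistency can be restored without assumptions on the covariate process, and how much accuracy this costs. In the population there is no conflict, since conditioning on all earlier forecasts gives a martingale and improves the Brier score. The difficulty is that this conditional expectation cannot be estimated uniformly. We find the minimax cost, including its constant, for every required bias of order $o(n^{-a})$ with $a<1/2$. We also show that the cost nearly vanishes if only alarm rules of limited complexity are considered.

Maystre & Russo (2022) and Bagkavos et al. (2025) exploit consistency across times in Markov models. Augenblick & Rabin (2021) and Foster & Stine (2021) give martingale diagnostics for forecast paths, and the latter also propose a correcting filter. Recent work on uncertainty in dynamic prediction, such as Carvisiglia et al. (2026), concerns fixed landmarks. The closest distribution-free results are those of Barber (2020) and Gupta et al. (2020) for a single forecast, which binning calibrates at polynomially small cost. We know of no earlier minimax result for calibration at stopping times.

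Several of our tools have precedents. The relation between information and causal tracking error belongs to nonanticipative rate–distortion theory (Gorbunov & Pinsker, 1973; Tatikonda et al., 2004). That a sample supports about $\log n$ nats of reweighting is familiar from importance sampling (Chatterjee & Diaconis, 2018), and randomized localization is used by Hore & Barber (2025). Our lower bound uses a resampling device as in Barber (2020) and a tracing statistic in the manner of Dwork et al. (2015). Its least favourable risk process spreads its remaining variance evenly over the remaining time; related extremal martingales appear in Ely et al. (2015) and Backhoff-Veraguas & Zhang (2024).

## 2. Proposed method

### 2.1. Model specification

Let $\tau>0$ be the event time, $W$ the covariate process and $T$ the horizon. For landmarks $0=t_1<\dots<t_K<T$, put
$$D=1\{\tau\le T\},\qquad Y_k=1\{\tau>t_k\}.$$
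We are given base forecasts $F_k\in[0,1]$ of $D$, where $F_k$ is a function of the history at $t_k$. The leading example is
$$F_k=1-\exp\Big[-\int_{t_k}^T\hat\lambda\{t,t_k,W(t_k)\}\,dt\Big],$$
with $\hat\lambda$ a landmarking supermodel fitted to separate data. All forecasts are set to $1$ when $Y_k=0$.

A subject's record $O$ consists of the event, covariate and base forecast histories up to $\min(\tau,T)$. Its law $P$ is arbitrary. We observe $n$ independent records, and write $E_n$ for their empirical mean.

A *forecaster* issues $X_k\in[0,1]$ as a function of a new subject's history at $t_k$ and an independent random seed. A *procedure* maps the sample, possibly at random, to a forecaster. We write $E$ for expectation over the new subject and seed, and $\mathbf E$ for expectation over the sample and the procedure. Loss of accuracy is measured by the excess Brier scores
$$R_k(X)=E(D-X_k)^2-E(D-F_k)^2,\qquad \bar R(X)=K^{-1}\sum_{k=1}^K R_k(X).$$

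Let $\mathcal X_k$ be generated by $(X_j,Y_j)_{j\le k}$. An *alarm* is a stopping time $\sigma$ of this filtration with values in $\{1,\dots,K,\infty\}$. Define
$$\mathcal C(X)=\sup_\sigma\big|E[(D-X_\sigma)1\{\sigma\le K\}]\big|. \tag{1}$$
This is the largest difference, per subject, between the actual and predicted numbers of events among those flagged.

*Remark 1 (Temporal consistency).* Alarms that ring at $k$ on a given event in $\mathcal X_k$ show that $\mathcal C(X)=0$ if and only if $X_k=E(D\mid\mathcal X_k)$ for all $k$. Equivalently, $X_1,\dots,X_K,D$ is a martingale. We use this form of the Jewell–Nielsen requirement throughout. It involves only the forecasts and the event history.

**Assumption 1 (Number of landmarks).** For a fixed $A<\infty$, $K\le n^A$.

Censored samples can be reduced to complete ones.

**Proposition 1 (Censoring).** *Suppose that each record is right-censored at a time independent of the record, and that a subject is observed event-free at $T$ with probability at least $p_0>0$. Except on an event of probability at most $\exp(-p_0n/8)$, one can extract $\lfloor p_0n/2\rfloor$ independent complete records from $P$, without knowing the censoring distribution.*

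The proof is in Section A of the supplementary material. Replacing $n$ by a fixed fraction of $n$ changes neither the rates below nor the constant in Theorem 1. We therefore work with complete records.

### 2.2. Estimation

We grow one tree forwards in time. A subject moves down it as the base forecasts arrive, and is always told the weighted event rate of those at risk in the current node. Each split uses up some of the information that the sample can support, so a node is split only when the base forecast is sufficiently better than its event rate.

Fix $0\le a<1/2$ and $0<\kappa<\min(1/5,1-2a)$, and set
$$b=(1-2a-\kappa)\log n,\qquad m=\lceil b^{1/2}\rceil,\qquad \psi(x)=x(1-x)+\kappa .$$
Round the $F_k$ to the grid $\{0,1/n,\dots,1\}$.

Each node $u$ carries the probability $\ell_u(O)$ that a subject with record $O$ reaches it, a constant upper bound $\bar\ell_u$ for this function, and a multiplier $\gamma$. At the root, $\ell_u=\bar\ell_u=1$ and $\gamma=\gamma_0=1/\{2(1-4\kappa)b\}$. For a leaf $u$ at landmark $k$, define
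$$E_{uk}f=\frac{E_n(\ell_uY_kf)}{E_n(\ell_uY_k)},\qquad x=x_{uk}=E_{uk}D,\qquad d=\gamma\psi(x),$$
with $0/0=0$. The number $d$ is the current tolerance. The gain of a forecast $f$ over $x$ is
$$\Delta(f)=E_{uk}\{(D-x)^2-(D-f)^2\}.$$
Let $r=b^{1/10}d^{1/2}$. Let $[\alpha,\beta]$ be the smallest interval with grid endpoints that contains $[x-r,x+r]\cap[0,1]$, and let $G$ be $F_k$ truncated to $[\alpha,\beta]$.

Call the leaf *large* if $E_n(\ell_uY_k)\ge e^{-b}\bar\ell_u$. Only large leaves are split. At landmark $k$, apply to each large leaf the first applicable rule.

1. *Levelling split.* If its path has had $m$ soft splits since the last levelling split, or since the root, split according to $j=\lfloor\log\ell_u(O)\rfloor$. Child $j$ has upper bound $\min(\bar\ell_u,e^{j+1})$.

2. *No split.* If $\Delta(F_k)\le(1+\kappa)d$, do nothing.

3. *Soft split.* If $\Delta(G)\ge d$, send the subject to two children with probabilities $(1\pm h)/2$, where $h=\kappa(2G-\alpha-\beta)/(\beta-\alpha)$. Both children have upper bound $(1+\kappa)\bar\ell_u/2$.

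4. *Hard split.* Otherwise, split on an event $H$ of the form $\{F_k>c\}$ or $\{F_k<c\}$ such that
$$\eta=E_{uk}1_H\ge\kappa d/2,\qquad |E_{uk}(D\mid H)-x|\ge r. \tag{2}$$
Both children keep the upper bound $\bar\ell_u$. Lemma 1 below shows that such an event exists.

A child's function is $\ell_uY_k$ times the probability of being sent to that child. After a soft or hard split, let $V$ be the variance of the child event rates, weighted by the children's probabilities under $E_{uk}$. The children receive the multiplier
$$\gamma'=\gamma\,\frac{\psi(x)}{\psi(x)-V}. \tag{3}$$
Levelling splits leave $\gamma$ unchanged.

New leaves are examined again at the same landmark. When no further split is made, a subject at risk in leaf $u$ receives $X_k=x_{uk}$. Only the path taken by the new subject needs to be computed.

*Remark 2 (The three kinds of split).* Soft splits spend information at the optimal rate. Hard splits deal with small groups whose risk is far from $x$. Levelling splits prevent a few subjects from accumulating large weights unnoticed. Update (3) preserves the mean of the tolerance while limiting the expenditure along every path.

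## 3. Large sample properties

The first two theorems are the main result. They are proved in Sections B and C of the supplementary material.

**Theorem 1 (Attainment).** *Suppose that Assumption 1 holds, and let $0\le a<1/2$. If $\kappa=\kappa_n$ tends to zero sufficiently slowly, the forecaster of Section 2.2 satisfies, uniformly over all laws $P$,*
$$\mathbf E\,\mathcal C(X)=o(n^{-a}),\qquad \mathbf E\max_{k\le K}R_k(X)\le\frac{\operatorname{var}(D)+o(1)}{2(1-2a)\log n}.$$

For $0<v\le1/4$, let $\mathcal P_v$ be the set of laws with $\operatorname{var}(D)\le v$.

**Theorem 2 (Optimality).** *Suppose that $K/\log n\to\infty$, and let $0\le a<1/2$. Every procedure with $\sup_{P\in\mathcal P_v}\mathbf E\,\mathcal C(X)=o(n^{-a})$ satisfies*
$$\sup_{P\in\mathcal P_v}\mathbf E\,\bar R(X)\ge\frac{v-o(1)}{2(1-2a)\log n}.$$
*This remains true if both suprema are restricted to laws with a single covariate $W(t_k)=F_k$ that takes at most $\lceil\log n\rceil+1$ values.*

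For $a=0$, temporal consistency thus costs a worst-case fraction $1/(2\log n)$ of the outcome variance, to first order.

*Remark 3 (The Markov assumption).* In the restricted model of Theorem 2, landmarking itself is easy. Empirical event rates by landmark and covariate value estimate $F_k^*=E\{D\mid W(t_k),Y_k\}$ with mean squared error $O(\log n/n)$. If the current value is sufficient for prediction, then $F^*$ is a martingale, and these estimates have $\mathbf E\,\mathcal C=O\{(K\log n/n)^{1/2}\}$. Without sufficiency, Theorem 2 applies. It also bounds the excess over $F^*$, whose Brier score is at most that of $F$. The logarithmic cost is therefore due to dropping the Markov assumption.

Often only certain alarm rules are of interest. Let $\mathcal H$ be a finite family of rules, each of which decides at landmark $k$ whether to stop, using the forecasts and the subject's history so far. Let $\mathcal C_{\mathcal H}(X)$ be (1) with the supremum taken over $\mathcal H$. The rules act on the revised forecasts, so revising a forecast also changes who is flagged and when.

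**Theorem 3 (Prespecified alarms).** *For all positive integers $n$, $K$ and $g$, there is a randomized procedure with forecasts in $\{0,1/g,\dots,1\}$ such that, for every $P$,*
$$\mathbf E\,\mathcal C_{\mathcal H}(X)\le\epsilon,\qquad \mathbf E\max_kR_k(X)\le2\epsilon,\qquad \epsilon=\frac1g+\Big\{\frac{8\log(2|\mathcal H|+K)}{n}\Big\}^{1/2}.$$

The construction adapts defensive forecasting and calibration with checking rules (Sandroni et al., 2003; Vovk et al., 2005; Foster & Hart, 2021), together with an online-to-batch conversion as in Gupta et al. (2022).

Take $g=n$. On this grid there are at most $(n+1)K^2$ distinct nontrivial rules that ring at the first exceedance of a threshold within a time window. Under Assumption 1, all of them are handled at rate $(\log n/n)^{1/2}$. This is optimal up to the logarithm, since the rule $\sigma=1$ already requires an estimate of $ED$.

To locate the boundary between the two regimes, let $\mathcal H_S$ consist of all rules with at most $S$ memory states. Such a rule starts in a fixed state. At each landmark, while the subject is at risk, it uses $k$, its state and $X_k$ either to ring or to select its next state.

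**Theorem 4 (Memory threshold).** *Suppose that $K/\log n\to\infty$ and $K=n^{o(1)}$, and fix $0<\delta<1$.*

*(i) If $S\le n^{1-\delta}$, some randomized procedure has both $\mathbf E\,\mathcal C_{\mathcal H_S}(X)$ and $\mathbf E\max_kR_k(X)$ at most $n^{-\delta/3+o(1)}$, uniformly over $P$.*

*(ii) If $S\ge n^{1+\delta}$, every procedure with $\sup_P\mathbf E\,\mathcal C_{\mathcal H_S}(X)\to0$ has $\sup_P\mathbf E\,\bar R(X)\ge c_\delta/\log n$ for large $n$, where $c_\delta>0$.*

Theorems 3 and 4 are proved in Section D of the supplementary material.

## 4. Discussion

A flexible landmark model can be correct at each fixed landmark and still be wrong at the times when it is used. For threshold alarms and similar rules, this can be repaired at nearly the parametric rate, without modelling the covariates. Protection against all alarms has a logarithmic worst-case cost. Any method that avoids that cost, including a joint model, must owe its guarantee to restrictions on the law of the data.

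Both of our constructions randomize. The lower bounds cover deterministic procedures, but we do not know whether one can attain the constant in Theorem 1. That constant is asymptotic and worst-case. The least favourable laws depend on $n$ and place all events after the last landmark, and we have not studied finite-sample performance. We also treat one horizon at a time and exclude covariate-dependent censoring.

## Supplementary material

### A. Proof of Proposition 1

Let $C$ be the censoring time and $S_C(t)=\operatorname{pr}(C\ge t)$. An event at $t$ is observed if $C\ge t$. Process an infinite sequence of subjects in rounds.

A round begins with a fresh subject, the candidate. Reject the candidate if it is censored before $\min(\tau,T)$, and accept it if it is observed event-free at $T$. If its event is observed at $t$, draw fresh subjects until one has $\min(\tau,C)\ge t$. Follow that subject from $t$, and use it to accept or reject the candidate by the same rules. Replace the followed subject again at each observed event.

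Given its event time $t'$, a subject followed from $t$ remains uncensored until $t'\wedge T$ with probability $S_C(t'\wedge T)/S_C(t)$. Consider the process that equals $S_C(T)/S_C(t)$ when the round has reached time $t$, and zero after rejection. Given the candidate's complete record, it is a bounded martingale starting at $S_C(T)$.

Every subject observed event-free at $T$ ends a round with acceptance, so rounds terminate. The acceptance probability is therefore $S_C(T)$ whatever the record, and the accepted records are independent with law $P$. The first $n$ subjects yield at least a binomial number of them, with mean at least $p_0n$. Chernoff's bound completes the proof. ∎

### B. Proof of Theorem 1

Fix $\kappa$ and take $n$ large. Positive constants $c$ and $C$ depend only on $\kappa$, $a$ and $A$. Rounding $F_k$ changes its Brier score by at most $2/n$, so we suppose that it lies on the grid.

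Condition on the sample, and send a record $O$ drawn from the empirical distribution through the tree. Denote probability and expectation in this experiment by $\operatorname{pr}^*$ and $E^*$. A *step* either reveals the next $Y_k$ or reveals the result of a split. The *transcript* lists the results so far. Given the transcript, a subject at risk has law $E_{uk}$. After an event we set $x=1$ and end the run. Thus $x$ is a martingale in the steps.

If a step has result $Z$, define
$$\iota=\log\{p(Z\mid O)/p(Z)\},$$
where both probabilities are conditional on the preceding transcript. Let $I$ be the conditional mean of $\iota$ given that transcript.

Since $V\le x(1-x)$, update (3) is well defined and does not decrease $\gamma$. Hence $d\ge\kappa/(2b)$, and in particular $r\ge1/n$.

**Lemma 1.** *An event satisfying (2) exists whenever a hard split is required, and then $V\ge\eta b^{1/5}d$. A soft split satisfies*
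$$V\ge\kappa^2b^{-1/5}d/16,\qquad V\ge2(1-\kappa^2)\,dI,\qquad |\iota|\le1/2 .$$

*Proof.* When a hard split is required,
$$\kappa d<\Delta(F_k)-\Delta(G)=2\int_\beta^1E_{uk}[(D-z)1\{F_k>z\}]\,dz+2\int_0^\alpha E_{uk}[(z-D)1\{F_k<z\}]\,dz .$$
The ranges of integration have total length at most one, so one integrand exceeds $\kappa d/2$ somewhere. The corresponding event has probability at least $\kappa d/2$. Its event rate is above $z\ge x+r$ in the first case, and below $z\le x-r$ in the second. This gives (2), and $V\ge\eta r^2$.

For a soft split, take moments under $E_{uk}$. We have $2\operatorname{cov}(D,G)-\operatorname{var}(G)\ge\Delta(G)\ge d$, so
$$\operatorname{cov}(D,G)^2\ge\max\{d^2/4,\ d\operatorname{var}(G)\}.$$
The function $h$ is affine in $G$, with slope at least $\kappa/(2r)$, and $|h|\le\kappa$. With $\bar h=E_{uk}h$, the children have probabilities $(1\pm\bar h)/2$ and event rates $x\pm\operatorname{cov}(D,h)/(1\pm\bar h)$. Therefore
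$$V=\frac{\operatorname{cov}(D,h)^2}{1-\bar h^2}\ge\max\Big\{\frac{\kappa^2d^2}{16r^2},\ d\operatorname{var}(h)\Big\}.$$
The negative entropy of the probabilities $(1\pm h)/2$ has second derivative $1/(1-h^2)$. Taylor's theorem gives $I\le\operatorname{var}(h)/\{2(1-\kappa^2)\}$. Finally, $|\iota|\le\log\{(1+\kappa)/(1-\kappa)\}\le1/2$. ∎

**Step 1: the tolerance and the number of splits.** At a soft or hard split, the conditional mean of the new $\psi(x)$ is $\psi(x)-V$. By (3), the mean of $d$ is preserved. At other steps $\gamma$ is unchanged and $\psi$ is concave. Hence $d$ is a supermartingale.

Also, $1/\gamma-1/\gamma'=V/d$. Summing over the soft and hard splits on any path gives
$$\sum V/d\le1/\gamma_0=2(1-4\kappa)b .$$
By Lemma 1, every path satisfies
$$\sum_{\rm soft}I\le(1-3\kappa)b,\qquad \sum_{\rm hard}\eta\le2b^{4/5}. \tag{4}$$
It has at most $Cb^{6/5}$ soft splits, and hence at most $Cb^{7/10}$ levelling splits. Since $\eta\ge c/b$, it has at most $Cb^2$ splits in all. In particular, the construction terminates.

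Wherever $\ell_u>0$, we have $e^{-1-m/2}\bar\ell_u\le\ell_u\le\bar\ell_u$. Consequently no split has more than $m$ children.

**Step 2: leaves remain large with high probability.** While the subject is at risk in node $u$ at landmark $k$, the sum of the preceding $\iota$ equals $\log\{\ell_u(O)/E_n(\ell_uY_k)\}$. If the node is not large, this sum exceeds $b-m$. We bound separately the contributions of soft splits and of other steps.

At other steps, $Z$ is determined by $O$, so $\iota=-\log p(Z)$. Redefine $\iota=-\infty$ when an event ends the run, and put $\epsilon=1/\log b$. The conditional mean of $e^{\epsilon\iota}$ is at most

- $1$, when $Y_k$ is revealed;
- $\eta^{1-\epsilon}+(1-\eta)^{1-\epsilon}\le1+C\eta$, at a hard split;
- $m^\epsilon\le e$, at a levelling split.

By (4) and the maximal inequality for nonnegative supermartingales, the running total from these steps exceeds $\kappa b$ with probability at most $\exp(-\kappa b/\log b+Cb^{4/5})$.

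Divide the soft splits into consecutive blocks of $m$. Allowing empty blocks, there are $J\le Cb^{7/10}$ of them. Let $S_j$ and $I_j$ be the sums of $\iota$ and $I$ in block $j$. Let $\mathcal T_j$ be generated by the transcript through the $j$th levelling split. If there is no such split, use the whole transcript together with the final value of $\lfloor\log\ell_u(O)\rfloor$.

Then $E^*(S_j-I_j\mid\mathcal T_{j-1})=0$, so $U_j=E^*(S_j-I_j\mid\mathcal T_j)$ are martingale differences bounded by $m$. Moreover, $\mathcal T_j$ determines $I_j$, and it determines $\log\ell_u(O)$ to within one at both ends of the block. Hence
$$S_j\le I_j+U_j+2 .$$
By the maximal Azuma inequality, the partial sums of the $U_j$ exceed $\kappa b$ with probability at most $\exp\{-\kappa^2b^2/(2Jm^2)\}\le\exp(-cb^{3/10})$.

Outside these two exceptional events, every running total of $\iota$ is at most
$$(1-3\kappa)b+2\kappa b+2J+m<b-m .$$
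Thus the probability of ever being at risk in a leaf that is not large is at most $2\exp(-cb^{3/10})$.

A large leaf issues a forecast only if $\Delta(F_k)\le(1+\kappa)d$. By optional stopping, the empirical excess Brier score at every landmark is at most
$$(1+\kappa)\gamma_0\,\psi(E_nD)+2\exp(-cb^{3/10}). \tag{5}$$

**Step 3: passage to the population.** Each split and its result have at most $n^C$ possible descriptions. Hence $(\ell_u,\bar\ell_u)$ belongs to a deterministic family of size at most $\exp(Cb^3)$. Apply Bernstein's inequality and a union bound to the functions
$$\phi=\ell_uY_kf/\bar\ell_u,\qquad f\in\{1,\,D,\,(D-F_k)^2\},$$
which take values in $[0,1]$. With probability at least $1-1/n$, all of them satisfy
$$|E_n\phi-E\phi|\le C\{(b^3E_n\phi/n)^{1/2}+b^3/n\}.$$
Work on this event. Put $\rho=(b^3e^b/n)^{1/2}$ and
$$e_u=\max_{k,f}|(E_n-E)(\ell_uY_kf)|.$$

Suppose that the parent of $u$ had empirical at-risk mass $w$ when it was split. It was large, so $\bar\ell_u\le e^bw$. Also $E_n\ell_u\le w$. Therefore $e_u\le C\rho w$. The sum of $w$ over all split nodes is the expected number of splits under $\operatorname{pr}^*$, which is at most $Cb^2$. Including the root,
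$$\sum_ue_u\le C\rho\,mb^2\le Cb^4n^{-a-\kappa/2}. \tag{6}$$

For a subject at risk, the current leaf and landmark determine all earlier forecasts. An alarm therefore selects a collection of pairs $(u,k)$, with each $u$ occurring at most once. Alarms after the event contribute nothing to (1). The bias is thus the sum of $E\{\ell_uY_k(D-x_{uk})\}$ over the selected pairs. Each empirical counterpart is zero, so
$$\mathcal C(X)\le2\sum_ue_u .$$
Similarly, since $(D-x)^2=D(1-2x)+x^2$, each $R_k(X)$ exceeds (5) by at most $3\sum_ue_u$.

By concavity, $\mathbf E\,\psi(E_nD)\le\operatorname{var}(D)+\kappa$. For fixed $\kappa$, equations (5) and (6) now give, uniformly over $P$, that $\mathbf E\,\mathcal C(X)=o(n^{-a})$ and
$$\mathbf E\max_kR_k(X)\le\frac{(1+\kappa)\{\operatorname{var}(D)+\kappa\}+o(1)}{2(1-4\kappa)(1-2a-\kappa)\log n}.$$
Letting $\kappa$ tend to zero sufficiently slowly proves the theorem. ∎

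### C. Proof of Theorem 2

We first show that a temporally consistent forecast path cannot narrow down the subject's identity too far. We then show that an accurate path must do so.

**Step 1: a tracing lemma.** Let $P_0$ be a law for $(\omega,D)$, possibly depending on $n$. The variable $\omega$ determines $W(t_k)=F_k$ for all $k$, and all events occur at $T$, so $Y_k=1$. Suppose that
$$\mu(\omega)=P_0(D=1\mid\omega)$$
is bounded away from zero and one. Suppose also that $P_0(D=1)=\pi$ is fixed, and that either $\pi(1-\pi)<v$ or $v=1/4$.

Draw $L=n\lceil\log n\rceil^2$ independent atoms $(\omega_l,D_l)$ from $P_0$, and let $P$ be the empirical law of their records. It belongs to $\mathcal P_v$ except with exponentially small probability. Draw the sample and a new subject from $P$ by choosing independent uniform indices. Let $l_0$ be the new subject's index, and let $\mathcal U$ be the set of indices absent from the sample.

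Write $\operatorname{pr}^\circ$ and $E^\circ$ for this whole experiment conditional on $l_0\in\mathcal U$, an event of probability at least $1-n/L$. Under $\operatorname{pr}^\circ$, the new subject $(\omega,D)$ has law $P_0$ and is independent of the sample and all seeds. Hence
$$E^\circ\Big[K^{-1}\sum_k\{(D-X_k)^2-(D-F_k)^2\}\Big]\le\sup_{P\in\mathcal P_v}\mathbf E\,\bar R(X)+O(\log^{-2}n). \tag{7}$$

**Lemma 2.** *Let $\mathcal A(x)$, for $x\in[0,1]^K$, be jointly measurable sets with $\sup_xP_0\{\omega\in\mathcal A(x)\}\le n^{-1+2a-\epsilon}$ for some fixed $\epsilon>0$. If $\sup_{\mathcal P_v}\mathbf E\,\mathcal C(X)=o(n^{-a})$, then $\operatorname{pr}^\circ\{\omega\in\mathcal A(X)\}\to0$.*

*Proof.* In this proof, expectations refer to the whole unconditional experiment. Define
$$Z(x)=\sum_{l\in\mathcal U}1\{\omega_l\in\mathcal A(x)\}\{D_l-\mu(\omega_l)\}.$$
Condition on the indices, the sample, the seeds and all the $\omega_l$. These determine $X$, while the residuals $D_l-\mu(\omega_l)$ for $l\in\mathcal U$ remain independent and centred. Consequently
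$$E\{Z(X)(D_{l_0}-X_K)\}\ge c\operatorname{pr}\{l_0\in\mathcal U,\ \omega_{l_0}\in\mathcal A(X)\}. \tag{8}$$

Given the atoms and the sample indices, $Z$ is a fixed function. Ringing at $K$ when $Z(X)>z$ is therefore an alarm, and so is ringing when $Z(X)<-z$. Integrating over $0\le z\le n^a$ bounds the left side of (8) by
$$2n^aE\,\mathcal C(X)+E\{|Z(X)|-n^a\}_+ .$$
The first term tends to zero.

For the second, condition instead on the indices, the sample, the seeds and atom $l_0$. The terms of $Z(X)$ with $l\ne l_0$ are then independent, centred and bounded by one. The expected number of nonzero terms is at most $\nu=n^{2a-\epsilon}\lceil\log n\rceil^2$. If $a=0$, the second term is at most $\nu\to0$. If $a>0$, Bernstein's inequality bounds it by
$$2L\exp\{-c\min(n^{2a}/\nu,\,n^a)\}\to0 .$$
The lemma follows from (8). ∎

**Step 2: the risk process.** Fix $\pi\in(0,1)$ with $v_0=\pi(1-\pi)<v$. Fix $0<\delta<v_0/3$ with $1/\delta$ an integer, and put $h=\delta^4$ and $J=(1-\delta)/h$. Constants may now depend on $\delta$.

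Let $\omega$ be a standard Brownian motion on $[0,1]$, and set $M_0=\pi$. In period $j$, that is, for $(j-1)h\le t\le jh$, let
$$dM_t=s_j\,d\omega_t,\qquad s_j^2=\frac{M_{(j-1)h}(1-M_{(j-1)h})}{1-(j-1)h}.$$
Stop $M$ at the time $\zeta$ when it first reaches $\{\delta,1-\delta\}$, or at time $1-\delta$ if that is earlier. Then $\delta(1-\delta)\le s_j^2\le1/(4\delta)$.

Let $\mu(\omega)=M_\zeta$, so that $M_t$ is the conditional probability of the event given the Brownian path up to $t$. Let $F_k$ be $M_{(k-1)/K}$ rounded to a multiple of $1/\lceil\log n\rceil$. This defines $P_0$.

For $t\le\zeta$ in period $j$, put
$$\Lambda_t=\frac{M_t(1-M_t)-s_j^2(jh-t)}{1-jh},$$
and stop $\Lambda$ at $\zeta$. At the start of period $j$ it equals $s_j^2$, and it is continuous across periods. By Itô's formula it is a martingale, with $\Lambda_0=v_0$ and $0\le\Lambda\le1/(4\delta)$.

Let $G_j=\{\zeta\ge jh\}$. We claim that
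$$E^\circ\sum_{j=1}^J1_{G_j}\,h\,s_j\Lambda_{jh}^{1/2}\ge v_0-3\delta. \tag{9}$$
Indeed, $M_\zeta(1-M_\zeta)\le\delta+\delta\Lambda_\zeta$, so the expected quadratic variation of $M$ is at least $v_0-2\delta$. The one incomplete period contributes at most $h/(4\delta)$ to it. On $G_j$,
$$s_j\Lambda_{jh}^{1/2}\ge s_j^2-|\Lambda_{jh}-\Lambda_{(j-1)h}|.$$
Orthogonality of martingale increments gives $\sum_jhE^\circ|\Lambda_{jh}-\Lambda_{(j-1)h}|\le h^{1/2}/(4\delta)=\delta/4$. This proves (9).

Extend each $x\in[0,1]^K$ to a step function by setting $x_t=x_k$ on $[(k-1)/K,k/K)$. Write $R_n=\sup_{\mathcal P_v}\mathbf E\,\bar R(X)$. By (7) and orthogonality,
$$E^\circ\int_0^1(M_t-X_t)^2dt\le R_n+K^{-1}+O(\log^{-2}n)=R_n+o(1/\log n). \tag{10}$$
We may restrict attention to a subsequence along which $R_n\log n$ is bounded above, since otherwise there is nothing to prove.

**Step 3: a statistic that recognizes the subject.** Fix a step function $x$. In a period $j$ that starts before $\zeta$, put
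$$B_t=\omega_t-\omega_{(j-1)h},\qquad y_t=(x_t-M_{(j-1)h})/s_j .$$
With integrals taken over that period, define
$$\Xi_j(\theta)=\exp\Big\{\theta h-B_{jh}^2+\theta\int(B-y)\,dB-\frac{\theta^2}{2}\int(B-y)^2dt\Big\}.$$
The stochastic integral is defined path by path, since $\int B\,dB=(B_{jh}^2-h)/2$ and $y$ is a step function. In later periods set $\Xi_j(\theta)=1$. Let
$$\Xi(\omega,x)=\prod_{j=1}^J\ \max_{\theta\in\{0,1,\dots,\lceil\log n\rceil^2\}}\Xi_j(\theta).$$

Given the past at the start of the period, $y$ is bounded and deterministic. The last two terms in the exponent give the Girsanov density for the linear drift $\theta(B-y)$, which is a true martingale (Karatzas & Shreve, 1991, §3.5). Under that drift, $B_{jh}$ is Gaussian with variance
$$\int_0^he^{2\theta t}dt\ge\frac{he^{2\theta h}}{1+2\theta h}.$$
A Gaussian variable $U$ satisfies $Ee^{-U^2}\le\operatorname{var}(U)^{-1/2}$. The conditional mean of $\Xi_j(\theta)$ is therefore at most $(h^{-1}+2\theta)^{1/2}$.

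Bounding maxima by sums shows that $\Xi(\omega,x)$ has $P_0$-mean at most $(\log n)^C$, uniformly in $x$. By Markov's inequality, Lemma 2 applies to
$$\mathcal A(x)=\{\omega:\Xi(\omega,x)\ge n^{1-2a+\delta}\}.$$
Hence
$$\operatorname{pr}^\circ\{\log\Xi(\omega,X)\ge(1-2a+\delta)\log n\}\to0. \tag{11}$$

**Step 4: accuracy makes the statistic large.** Under $\operatorname{pr}^\circ$, add the sample and the seeds to the Brownian filtration at time zero. Then $\omega$ remains a Brownian motion and $X$ is adapted. Set
$$e_j=\int_{(j-1)h}^{jh}(M_t-X_t)^2dt+\frac{\delta h}{\log n},\qquad Q=\sum_{j=1}^J1_{G_j}\frac{h^2s_j^2}{2e_j}.$$
The added term in $e_j$ ensures that $Q\le C\log n$.

Take $x=X$. On $G_j$ we have $B-y=(M-X)/s_j$. The stochastic integral in $\Xi_j$ then agrees with the Itô integral of $1\{t\le\zeta\}(M_t-X_t)/s_j$, whose second moment is $O(1/\log n)$ by (10).

On $G_j$, choose $\theta=\lfloor hs_j^2/e_j\rfloor\le C\log n$. Then
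$$\theta h-\frac{\theta^2e_j}{2s_j^2}\ge\frac{h^2s_j^2}{2e_j}-h .$$
Off $G_j$, choose $\theta=0$. Since $J$ is fixed,
$$\log\Xi(\omega,X)\ge Q-O_p(\log^{1/2}n).$$
By (11), $\operatorname{pr}^\circ\{Q>(1-2a+2\delta)\log n\}\to0$. Both $\Lambda$ and $Q/\log n$ are bounded, so
$$E^\circ(\Lambda_1Q)\le\{v_0(1-2a+2\delta)+o(1)\}\log n .$$

The $j$th term of $Q$ is known at time $jh$, and $\Lambda$ is a martingale. By (9) and the Cauchy–Schwarz inequality,
$$(v_0-3\delta)^2\le\Big(E^\circ\sum_je_j\Big)\Big(E^\circ\sum_j1_{G_j}\Lambda_{jh}\frac{h^2s_j^2}{e_j}\Big)=2\Big(E^\circ\sum_je_j\Big)E^\circ(\Lambda_1Q).$$
By (10), $E^\circ\sum_je_j\le R_n+\{\delta+o(1)\}/\log n$. Thus
$$\liminf_{n\to\infty}R_n\log n\ge\frac{(v_0-3\delta)^2}{2v_0(1-2a+2\delta)}-\delta .$$
Let $\delta\to0$ and then $v_0\uparrow v$. All laws used have the restricted form stated in the theorem. ∎

### D. Proofs of Theorems 3 and 4

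*Proof of Theorem 3.* Introduce $J=2|\mathcal H|+K$ tests. Test $j$ has coefficients $\phi_{jk}$ and payoff
$$u_j=\sum_k\phi_{jk}(D-X_k).$$
For each $\sigma\in\mathcal H$ and each sign, take $\phi_{jk}=\pm1\{\sigma=k\}$. For each landmark $k'$, take $\phi_{jk}=1\{k=k'\}(F_k-X_k)$. Always $\sum_k|\phi_{jk}|\le1$, so $|u_j|\le1$. Since
$$(D-X_k)^2-(D-F_k)^2\le2(F_k-X_k)(D-X_k),$$
it suffices to achieve $\mathbf E\max_jEu_j\le\epsilon$.

Given probability weights $q$ on the tests, define a forecaster as follows. For a subject at risk at landmark $k$, let $\Psi_k(x)$ be the value that $\sum_jq_j\phi_{jk}$ would take if $X_k=x$. Issue $0$ if $\Psi_k(0)\le0$. Failing that, issue $1$ if $\Psi_k(1)\ge0$. Otherwise, find adjacent grid points at which $\Psi_k$ changes sign, and randomize between them so that $\Psi_k(X_k)$ has mean zero.

In every case, given the record and the earlier forecasts, the mean of $\Psi_k(X_k)(D-X_k)$ is at most $1/g$ times the mean of $|\Psi_k(X_k)|$. After the event, $D-X_k=0$. Since $\sum_k|\Psi_k(X_k)|\le1$, the mean of $\sum_jq_ju_j$ is at most $1/g$ for every record.

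Run through the sample in order. For subject $i$, use weights
$$q_{ij}\propto\exp\Big\{(2\log J/n)^{1/2}\sum_{i'<i}u_{i'j}\Big\},$$
where $u_{i'j}$ are the realized payoffs. The exponential weights bound for payoffs in $[-1,1]$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) states that
$$\max_j\sum_iu_{ij}\le\sum_i\sum_jq_{ij}u_{ij}+(2n\log J)^{1/2}.$$

For a new subject, draw $i$ uniformly from $\{1,\dots,n\}$ and use the forecaster with weights $q_i$. Then $Eu_j$ is the average over $i$ of the conditional means of $u_{ij}$ given the earlier rounds. Hoeffding's lemma gives
$$\mathbf E\max_j\Big(Eu_j-n^{-1}\sum_iu_{ij}\Big)\le(2\log J/n)^{1/2}.$$
Adding the three bounds proves the theorem. ∎

*Proof of Theorem 4.* For (i), the number of distinct rules in $\mathcal H_S$ on the grid is at most $(S+1)^{KS(g+1)}$. Apply Theorem 3 with $g=\lceil n^{\delta/3}\rceil$.

For (ii), let $N=\lfloor(1+\delta/2)\log_2n\rfloor$ and $s=1/(8N^{1/2})$. Let $\omega$ be uniform on $\{-1,1\}^N$, and let
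$$M_j=1/2+s\sum_{i\le j}\omega_i,$$
stopped on leaving $(1/4,3/4)$. By Kolmogorov's inequality, it stops with probability at most $1/4$. Put $\mu(\omega)=M_N\in[1/8,7/8]$. Divide the landmarks into $N$ consecutive groups, each of size at least $K/(2N)$, and set $F_k=M_j$ in group $j$.

Use the experiment of Section C with $v=1/4$. The left side of (7) equals
$$e=K^{-1}\sum_kE^\circ(X_k-F_k)^2 .$$
We can choose one landmark $k_j$ in each group so that $\sum_jE^\circ(X_{k_j}-M_j)^2\le2Ne$.

Round each $X_{k_j}$ to the lattice $1/2+s\mathbb Z$. Let $\hat\omega_j$ be the sign of the difference between successive rounded values, starting from $1/2$ and breaking ties arbitrarily. Storing these signs and the last rounded value takes $O(2^NN^{1/2})\le S$ states.

Let $\mathcal A(X)$ be the Hamming ball of radius $\epsilon N$ about $\hat\omega$. For a sufficiently small $\epsilon=\epsilon(\delta)>0$, every such ball has $P_0$-probability at most $n^{-1-\delta/4}$ for large $n$. The alarms in the proof of Lemma 2 depend on $X$ only through $\hat\omega$, so they belong to $\mathcal H_S$. That proof, with $a=0$, gives $\operatorname{pr}^\circ\{\omega\in\mathcal A(X)\}\to0$.

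On the other hand, the expected number of rounded values that differ from $M_j$ is at most $4s^{-2}\cdot2Ne=512N^2e$. If the walk has not stopped, each such error spoils at most two signs. If $e\le\epsilon/(4096N)$, Markov's inequality would therefore give $\operatorname{pr}^\circ\{\omega\in\mathcal A(X)\}\ge1/2$. Hence $e>\epsilon/(4096N)$ for large $n$, and (7) proves (ii). ∎
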